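\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\dd{\,{\rm d}}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{On the generalization of neural networks for recovering two coefficients in the Helmholtz equation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou introduced uncompressed and compressed neural networks that recover two coefficients of the Helmholtz equation from far-field data at two frequencies, and bounded their generalization gap by $O(n^3N^{-1/2})$, where $n$ is the resolution and $N$ the sample size. We give a one-page proof that covers both networks at once and improves the bound to $O(nN^{-1/2})$. The networks are linear in the data, and the Euclidean loss is a Gaussian average of absolute values, so the problem reduces to maximizing a quadratic function. No covering numbers, chaining, vector contraction or perturbation estimates for the weights are needed. The only quoted result is McDiarmid's inequality. Short proofs of the three accompanying approximation theorems are also included.
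\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\gamma$ and $\eta$ be bounded real contrasts supported in the unit disc $\mathcal B\subset\R^2$, and write ${\bf e}(t)=(\cos t,\sin t)$. A plane wave $u^i(x)=e^{i\omega x\cdot{\bf e}(t')}$ generates a total field $u$ for which $u-u^i$ is outgoing and
\[
\nabla\cdot(1+\gamma)\nabla u+\omega^2(1+\eta)u=0\quad\mbox{in }\R^2 .
\]
To first order in $f=(\gamma,\eta)^T$, the far-field pattern in the direction ${\bf e}(t)$ is
\begin{equation}\label{eqn:data}
\Lambda^\omega(t,t')=c_\omega\int_{\mathcal B}v^Tf(z)\,e^{-i\omega\sigma\cdot z}\dd z,
\qquad v=\begin{bmatrix}-\cos(t-t')\\1\end{bmatrix},\quad \sigma={\bf e}(t)-{\bf e}(t').
\end{equation}
We have divided out a constant phase $e^{i\pi/4}$, so that $c_\omega=\omega^2/\sqrt{8\pi\omega}>0$. Given frequencies $\omega_1<\omega_2$, the linearized inverse problem asks for $f$ from $\Lambda=Ff:=(\Lambda^{\omega_1},\Lambda^{\omega_2})^T$. Tikhonov regularization with parameter $\alpha>0$ leads to the operator $F_\alpha^\dag=(F^*F+\alpha I)^{-1}F^*$.

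Building on the single-coefficient architectures of \cite{LDZ,ZZL}, Zhou \cite{Zhou} modelled $F^*$ by a butterfly network, either uncompressed or compressed, and $(F^*F+\alpha I)^{-1}$ by a convolutional network. The main generalization theorem for these combined networks \cite[Theorems 4.1 and 4.2]{Zhou} bounds the gap between the true and empirical risks by a confidence term plus a term of order $B_{out}\alpha^{-1}n^3N^{-1/2}$, where $B_{out}$ bounds the outputs. Its proof uses the approach of \cite{SBR}. It passes through a Rademacher bound, two applications of Maurer's vector contraction inequality \cite{Maurer}, Dudley's inequality, covering numbers of products of matrix balls and an entropy integral. It also needs a Lipschitz estimate in the weights for each architecture.

We show that the weights can be ignored. Each network is a linear function of the data, so after whitening the data it is a matrix of bounded Frobenius norm. The identity $\|a\|=\sqrt{\pi/2}\;\E|\nu\cdot a|$, with $\nu$ a standard Gaussian vector, reduces matrices to vectors. A quadratic penalty then replaces the norm constraint, and the remaining supremum is computed by completing a square. Under the assumptions of \cite{Zhou} this gives the stated bounds with smaller constants and with $n$ in place of $n^3$ (Theorem \ref{thm:gen} and Corollary \ref{cor:gen}).

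The ingredients are known, although we have not seen them combined in this way. Symmetrization, contraction and bounded differences form the standard scheme for scalar predictors \cite{BM,LT}. The two-point proof of contraction that we reproduce is due to Meir and Zhang \cite{MZ}, and the quadratic penalty is the device behind the offset Rademacher complexity of Liang, Rakhlin and Sridharan \cite{LRS}. The closest learning bound is Maurer's estimate for linear classes \cite[Section 4.2]{Maurer}. It rests on vector contraction, where the Gaussian identity also appears, and it costs the square root of the output dimension; after our whitening step it would give $n^2$. The closest argument comes from the theory of coresets. Sohler and Woodruff \cite{SW} use a Gaussian embedding to pass from Euclidean norms to absolute values. Woodruff and Yasuda \cite{WY} obtain sample sizes independent of the number of responses by summing a scalar estimate that holds at every scale.

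The paper is arranged in the order of the construction. Section \ref{sec:prop} records two properties of the factors of $F_\alpha^\dag$. Section \ref{sec:NN} defines the networks and proves the approximation estimates \cite[Theorems 3.1--3.3]{Zhou}; there we keep the ideas of \cite{Zhou} and shorten the computations. Section \ref{sec:gene} contains the new proof of the generalization theorem. It uses only the definitions \eqref{eqn:phi} and \eqref{eqn:psi} and can be read first.

We write $\|\cdot\|$ for the Euclidean norm of a vector or the associated operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the largest modulus of an entry. We also set $c_*=c_{\omega_1}^2+c_{\omega_2}^2$ and $\|f\|_1=\|\gamma\|_{L^1}+\|\eta\|_{L^1}$.

\section{Properties of the regularized pseudo-inverse}\label{sec:prop}

By \eqref{eqn:data}, the adjoint of $F$ is
\begin{equation}\label{eqn:adj}
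F^*\Lambda(y)=\int_{[0,2\pi]^2}J_y\dd t\dd t',\qquad
J_y(t,t')=\sum_{j=1}^2c_{\omega_j}\,v\,e^{i\omega_j\sigma\cdot y}\Lambda^{\omega_j}(t,t').
\end{equation}

\begin{prop}\label{prop:J}
Let $\Lambda=Ff$ and $\|y\|\le1$. Then $\sum_jc_{\omega_j}|\Lambda^{\omega_j}|\le c_*\|f\|_1$, and both $|\partial_tJ_y|_\infty$ and $|\partial_{t'}J_y|_\infty$ are at most $(2\omega_2+1)c_*\|f\|_1$.
\end{prop}
\begin{proof}
The first bound is immediate from \eqref{eqn:data}, which also gives
\[
J_y=\sum_{j=1}^2c_{\omega_j}^2\int_{\mathcal B}vv^Tf(z)\,e^{i\omega_j\sigma\cdot(y-z)}\dd z .
\]
The entries of $vv^T$ and their first derivatives are bounded by $1$. The first derivatives of the phase are bounded by $\omega_j\|y-z\|\le2\omega_2$.
\end{proof}

The last display shows that $F^*Ff=g*f$ on $\mathcal B$, where
\[
g(y)=\sum_{j=1}^2c_{\omega_j}^2\int_{[0,2\pi]^2}vv^Te^{i\omega_j\sigma\cdot y}\dd t\dd t'.
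\]
We use the Fourier convention $g(y)=(2\pi)^{-2}\int\hat g(\xi)e^{i\xi\cdot y}\dd\xi$ and denote the Dirac mass by $\delta_0$.

\begin{prop}\label{prop:g}
The matrix $g$ is real and symmetric, and its entries are $8\pi^2\omega_2c_*$-Lipschitz. The convolution inverse of $\alpha\delta_0I+g$ on $\R^2$ is
\begin{equation}\label{eqn:inv}
(\alpha^{-2}\delta_0-q)*(\alpha\delta_0I+\adj g),
\end{equation}
where $\adj g$ is the adjugate matrix and $q$ is a real continuous function with $|q|\le\omega_2^2/(\pi\alpha^2)$.
\end{prop}
\begin{proof}
Exchanging $t$ and $t'$ shows that $g$ is real and even, and $\|\sigma\|\le2$ gives the Lipschitz bound. Up to the factor $(2\pi)^2$, $\hat g$ is the sum of the images of the measures $c_{\omega_j}^2vv^T\dd t\dd t'$ under the maps $\omega_j\sigma$. Their Jacobians $\omega_j^2|\sin(t-t')|$ are nonzero almost everywhere. Hence $\hat g$ is an even, integrable, positive semidefinite matrix function supported in $\|\xi\|\le2\omega_2$. The even function $\hat q:=\alpha^{-2}-1/\det(\alpha I+\hat g)$ therefore takes values in $[0,\alpha^{-2}]$ and vanishes outside this disc. Fourier inversion gives the bound on $q$, and Cramer's rule gives \eqref{eqn:inv}.
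\end{proof}

As in \cite{Zhou}, the kernel \eqref{eqn:inv} serves as the model of $(F^*F+\alpha I)^{-1}$ that the convolutional network is to approximate.

\section{Combined neural networks}\label{sec:NN}

\subsection{Butterfly networks for $F^*$}

Suppose that $\kappa=\omega_2/\omega_1$ and $n_\rho/\kappa$ are integers. Put $t_p=2\pi p/n$ for $1\le p\le n$ and $\rho_b=\kappa b/n_\rho$ for $1\le b\le n_\rho$. The input is the array in $\C^{2n\times n}$ of the values $\Lambda^{\omega_j}(t_p,t_{p'})$, again denoted by $\Lambda$. Its cyclic shifts are $\Lambda_{jm}[p,p']=\Lambda^{\omega_j}(t_p+t_m,t_{p'}+t_m)$. For weights $K\in\C^{n\times n_\rho}$ and $D\in\C^{n\times n}$, the butterfly network of \cite{Zhou} is
\begin{equation}\label{eqn:phi}
\phi_{K,D}(\Lambda)[m,b]=\frac{4\pi^2}{n^2}\sum_{j=1}^2c_{\omega_j}
\begin{bmatrix}
-\frac12\big(K^*(D^*\Lambda_{jm}D+D\Lambda_{jm}D^*)K\big)[b_j,b_j]\\[2pt]
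\big(K^*\Lambda_{jm}K\big)[b_j,b_j]
\end{bmatrix},
\end{equation}
where $1\le m\le n$, $1\le b\le n_\rho/\kappa$, $b_1=b$ and $b_2=\kappa b$. In the \emph{uncompressed} network $K$ is arbitrary. In the \emph{compressed} network $K$ consists of $n_r\times n_r$ blocks of equal size and rank at most $r$. Factoring each block gives the butterfly form $K=UMV$, with $U,V$ block diagonal and $M$ a weighted block permutation.

Let $\Phi$ be the array of values of $F^*\Lambda$ at the points $\rho_b{\bf e}(t_m)$. Define $K_0[p,b]=e^{-i\omega_1\rho_b\cos t_p}$ and $D_0={\rm diag}(e^{-it_p})$.

\begin{theorem}\label{thm:bf0}
If $\Lambda=Ff$, then $|\Phi-\phi_{K_0,D_0}(\Lambda)|_\infty\le8\pi^3(2\omega_2+1)c_*\|f\|_1\,n^{-1}$.
\end{theorem}
\begin{proof}
For every $K$, expanding \eqref{eqn:phi} gives
\begin{equation}\label{eqn:sum}
\phi_{K,D_0}(\Lambda)[m,b]=\frac{4\pi^2}{n^2}\sum_{j,p,p'}c_{\omega_j}v(t_p,t_{p'})\,\overline{K[p,b_j]}\,K[p',b_j]\,\Lambda_{jm}[p,p'].
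\end{equation}
For $K=K_0$, shifting $p$ and $p'$ by $m$ turns this into the Riemann sum $(2\pi/n)^2\sum_{p,p'}J_y(t_p,t_{p'})$ for \eqref{eqn:adj}, with $y=\rho_b{\bf e}(t_m)$. Every point of the torus is within $\pi/n$ of its nearest node in each coordinate. Now apply Proposition \ref{prop:J}.
\end{proof}

\begin{theorem}\label{thm:bf1}
Let $r\ge1$, let $n_r$ divide $n$ and $n_\rho$, and put $\varepsilon=(\pi\omega_2/2)^r/(r!\,n_r^{2r})$. There is a compressed weight $K_r$ with $|K_0-K_r|_\infty\le\varepsilon$ such that, whenever $\Lambda=Ff$,
\[
|\Phi-\phi_{K_r,D_0}(\Lambda)|_\infty\le8\pi^2c_*\|f\|_1\big((2\omega_2+1)\pi n^{-1}+\varepsilon\big).
\]
\end{theorem}
\begin{proof}
Put $\beta=\pi\omega_2/(2n_r^2)$, so that $\varepsilon=\beta^r/r!$. We first find a polynomial $P$ of degree less than $r$ with $|P|\le1$ and $|P(x)-e^{ix}|\le\varepsilon$ on $[-\beta,\beta]$. For $r=1$ take $P=1$. For $r\ge2$ interpolate $e^{ix}$ at the $r$ Chebyshev nodes. The Lagrange remainder formula, applied to ${\rm Re}(e^{i\vartheta}e^{ix})$ for every real $\vartheta$, bounds the error by $2^{1-r}\varepsilon\le\varepsilon/2$. Dividing the interpolant by $1+\varepsilon/2$ gives $P$.

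We now factor the phase as in \cite{CDY,Zhou}. Each block has a centre $(\tau,\varrho)$ with $|t-\tau|\le\pi/n_r$ and $|\rho-\varrho|\le\kappa/(2n_r)$ at all its nodes $(t,\rho)$, and
\[
e^{-i\omega_1\rho\cos t}=e^{-i\omega_1\rho\cos\tau}\,e^{-i\omega_1\varrho(\cos t-\cos\tau)}\,e^{ix},
\qquad x=-\omega_1(\rho-\varrho)(\cos t-\cos\tau)\in[-\beta,\beta].
\]
Replacing $e^{ix}$ by $P(x)$ gives a matrix $K_r$ with blocks of rank at most $r$, $|K_r|_\infty\le1$ and $|K_0-K_r|_\infty\le\varepsilon$. Each product of two weights in \eqref{eqn:sum} changes by at most $2\varepsilon$, so by Proposition \ref{prop:J} the output changes by at most $8\pi^2\varepsilon c_*\|f\|_1$. Add the error in Theorem \ref{thm:bf0}.
\end{proof}

Enlarging $2\omega_2+1$ to $4\omega_2+3$, and taking $n_r^{2r}=c_rn$ in the second estimate, gives the bounds of \cite[Theorems 3.1 and 3.2]{Zhou}. Our $K_r$ has the properties asserted in \cite[Lemma 3.1]{Zhou}. We replaced the Taylor polynomial used there because it need not satisfy $|P|\le1$.

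\subsection{Convolutional networks for $(F^*F+\alpha I)^{-1}$}

Divide $Q=[-1,1]^2$ into $n\times n$ pixels, and view an array $O\in\R^{2n\times n}$ as an $\R^2$-valued function that is constant on pixels and zero outside $Q$. The convolutional network of \cite{Zhou} is
\begin{equation}\label{eqn:psi}
\psi=\psi_2\circ\psi_1,\qquad\psi_1(O)=\alpha O+G_1*O,\qquad\psi_2(O)=\alpha^{-2}O-G_2*O.
\end{equation}
Here the convolutions are discrete, $G_1$ is a symmetric $2\times2$ matrix of real filters, $G_2$ is one real filter, and all filters have size at most $2n\times2n$.

For a function $w$ on $Q$, extended by zero, let $T_kw=(k*w)|_Q$. Let $\Pi$ replace a function on each pixel by its value at the centre. Applying the two factors of \eqref{eqn:inv} on $Q$ and sampling gives the target
\[
\Psi=\Pi(\alpha^{-2}-T_q)(\alpha+T_{\adj g})O .
\]

\begin{theorem}\label{thm:cnn}
There are filters such that $|\Psi-\psi(O)|_\infty\le2^8\sqrt2\,\pi\omega_2^3c_*\,|O|_\infty\alpha^{-2}n^{-1}$ for all $O$.
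\end{theorem}
\begin{proof}
On arrays, $\Pi T_k$ is exactly the discrete convolution with the filter
\[
G[a]=\int_{[-1/n,1/n]^2}k(2a/n-z)\dd z,\qquad a\in\{1-n,\dots,n-1\}^2.
\]
We may therefore take $\psi=(\alpha^{-2}-\Pi T_q)(\alpha+\Pi T_{\adj g})$. Then $\Psi-\psi(O)=\Pi T_q(\Pi w-w)$ with $w=T_{\adj g}O$. Since $Q$ has area $4$, Proposition \ref{prop:g} shows that $T_q$ has norm at most $4\omega_2^2/(\pi\alpha^2)$ on $L^\infty(Q)$, and that both components of $w$ are $64\pi^2\omega_2c_*|O|_\infty$-Lipschitz. Each point of a pixel is within $\sqrt2/n$ of its centre. Multiplying these three bounds gives the claim.
\end{proof}

The constant is smaller than the constant $2^7\sqrt2\pi\omega_2c_*(\pi+8\omega_2^2)$ of \cite[Theorem 3.3]{Zhou}. We have restricted both convolutions to $Q$, as the proof there does. If \eqref{eqn:inv} is instead applied on the whole plane, the error can be made zero. Indeed, that kernel equals $\alpha^{-1}\delta_0I+k$ with $k$ real, symmetric and continuous, so it suffices to take $G_2=0$ and to let $G_1$ be the filter of $\alpha^2k$.

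\section{Generalization of the combined neural networks}\label{sec:gene}

\subsection{Training set, hypothesis spaces and loss}\label{sec:hyp}

We recall the setting of \cite[Section 4]{Zhou}, in which $n_\rho=\kappa n$. A hypothesis is a composition
\[
h=\psi\circ\psi_0\circ\phi_{K,D},\qquad\|\psi\|\le2\alpha^{-1},\quad\|\psi_0\|\le2,\quad\|D\|\le B_D,
\]
where $\psi_0$ is a linear change from polar to Cartesian coordinates. The uncompressed class $\mathcal H^0$ requires $\|K\|\le B_K$. The compressed class $\mathcal H^1$ requires $K=UMV$, with the norms of the factors bounded by $B_U$, $B_M$ and $B_V$. By \eqref{eqn:phi} and \eqref{eqn:psi}, every hypothesis is real-linear in $\Lambda\in\C^{2n\times n}\simeq\R^{4n^2}$. Complex outputs may be replaced by their real parts or regarded as real vectors; the proof applies to either convention.

The training pairs $(\Lambda_s,Y_s)$, $1\le s\le N$, are independent copies of a pair $(\Lambda,Y)$ with law $\mu$, where $Y$ is the array of pixel values of $(\gamma,\eta)^T$. The true and empirical risks are
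\[
\mathcal L(h)=\E\|h(\Lambda)-Y\|_F,\qquad\hat{\mathcal L}(h)=\frac1N\sum_{s=1}^N\|h(\Lambda_s)-Y_s\|_F .
\]
The standing assumptions of \cite{Zhou}, made in Section 4.1 and before Lemma 4.3 of that paper, are that for every hypothesis a pair drawn from $\mu$ satisfies
\[
\|\Lambda\|_F\le B_{in},\qquad\|Y\|_F\le B_{tgt},\qquad\|h(\Lambda)\|_F\le B_{out},\qquad\|\phi_{K,D}(\Lambda)\|_F\le B_{out},
\]
with positive constants. By continuity these almost sure bounds hold on the whole support of $\mu$. On that support we thus have
\begin{equation}\label{eqn:B}
\|h(\Lambda)\|_F\le B:=\min(1,4\alpha^{-1})B_{out}.
\end{equation}

We shall use McDiarmid's inequality \cite{McD}: if a function $Z$ of $N$ independent random variables changes by at most $c/N$ when any one of them is changed, then for $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eqn:McD}
Z\le\E Z+c\sqrt{\ln(\delta^{-1})/(2N)} .
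\end{equation}
All suprema below are of continuous functions on subsets of Euclidean spaces, so they are measurable.

\subsection{Generalization error of $\mathcal H^0$ and $\mathcal H^1$}

For a function of one data pair, let $\Delta[\,\cdot\,]$ denote its expectation minus its average over the $N$ samples. We begin with a single output.

\begin{lemma}\label{lem:scalar}
Let $(X_s,T_s)$, $1\le s\le N$, be independent copies of a bounded random pair $(X,T)\in\R^d\times\R$. Then for every $\lambda>0$,
\[
\E\sup_{w\in\R^d}\Big\{\Delta\big[|w\cdot X-T|\big]-\lambda\|w\|^2\Big\}\le\frac{\E\|X\|^2}{\lambda N}.
\]
\end{lemma}
\begin{proof}
Put $\ell_s(w)=|w\cdot X_s-T_s|$, define $\ell_s'$ in the same way from an independent sample, and let $\epsilon_s$ be independent uniform signs. By Jensen's inequality and the symmetry of the law of $\ell_s'-\ell_s$, the left-hand side is at most
\begin{equation}\label{eqn:sym}
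\E\sup_w\Big\{\frac1N\sum_s\epsilon_s\big(\ell_s'(w)-\ell_s(w)\big)-\lambda\|w\|^2\Big\}
\le\E\sup_w\Big\{\frac2N\sum_s\epsilon_s\ell_s(w)-\lambda\|w\|^2\Big\},
\end{equation}
where we split the supremum in two and gave each sample half of the penalty. Next, for any real function $R$,
\begin{align*}
\sum_\pm\sup_w\{R(w)\pm\ell_s(w)\}
&=\sup_{w,w'}\{R(w)+R(w')+\ell_s(w)-\ell_s(w')\}\\
&\le\sup_{w,w'}\{R(w)+R(w')+|(w-w')\cdot X_s|\}
=\sum_\pm\sup_w\{R(w)\pm w\cdot X_s\},
\end{align*}
because exchanging $w$ and $w'$ removes the absolute value. Conditioning on everything but $\epsilon_s$, we may therefore replace $\ell_s(w)$ by $w\cdot X_s$ on the right of \eqref{eqn:sym}, for $s=1,\dots,N$ in turn. With $S=\frac1N\sum_s\epsilon_sX_s$, the resulting bound is
\[
\E\sup_w\big\{2w\cdot S-\lambda\|w\|^2\big\}=\frac{\E\|S\|^2}{\lambda}=\frac{\E\|X\|^2}{\lambda N}.\qedhere
\]
\end{proof}

\begin{theorem}[Generalization of uncompressed and compressed networks]\label{thm:gen}
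In the setting of Section \ref{sec:hyp}, let $\mathcal H$ be $\mathcal H^0$ or $\mathcal H^1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy
\[
\mathcal L(h)\le\hat{\mathcal L}(h)+\Big((B+B_{tgt})\sqrt{\tfrac12\ln(\delta^{-1})}+\sqrt{8\pi}\,B\,n\Big)N^{-\frac12}.
\]
\end{theorem}
\begin{proof}
Regard $\Lambda$ and $Y$ as real vectors and each $h$ as a real matrix. Let $\Sigma=\E\Lambda\Lambda^T$ and $X=(\Sigma^{1/2})^+\Lambda$, where $+$ denotes the Moore--Penrose inverse. Since $\Lambda$ lies in the range of $\Sigma$ almost surely, $h(\Lambda)=WX$ with $W=h\Sigma^{1/2}$. Moreover, by \eqref{eqn:B},
\[
\E\|X\|^2={\rm rank}\,\Sigma\le4n^2,\qquad\|W\|_F^2={\rm tr}(h\Sigma h^T)=\E\|h(\Lambda)\|^2\le B^2 .
\]
Fix $\lambda>0$. Let $\nu$ be a standard Gaussian vector in the output space, independent of the data, and put
\[
Z_\nu=\sup_w\Big\{\Delta\big[|w\cdot X-\nu\cdot Y|\big]-\lambda\|w\|^2\Big\},
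\]
where $\Delta$ is taken with $\nu$ fixed. We have $\E_\nu|\nu\cdot a|=\sqrt{2/\pi}\,\|a\|$ and $\E_\nu\|W^T\nu\|^2=\|W\|_F^2$. Choosing $w=W^T\nu$ in the supremum gives
\[
\sqrt{2/\pi}\,\big(\mathcal L(h)-\hat{\mathcal L}(h)\big)=\E_\nu\,\Delta\big[|(W^T\nu)\cdot X-\nu\cdot Y|\big]\le\E_\nu Z_\nu+\lambda B^2 .
\]
The right-hand side does not depend on $h$. Let $Z=\sup_{h\in\mathcal H}(\mathcal L(h)-\hat{\mathcal L}(h))$. Fubini's theorem and Lemma \ref{lem:scalar}, applied for each $\nu$ with $T=\nu\cdot Y$, yield
\[
\E Z\le\sqrt{\frac\pi2}\Big(\frac{4n^2}{\lambda N}+\lambda B^2\Big)=\frac{\sqrt{8\pi}\,B\,n}{\sqrt N}\qquad\mbox{for }\lambda=\frac{2n}{B\sqrt N}.
\]
On the support of $\mu$ all losses lie in $[0,B+B_{tgt}]$, so \eqref{eqn:McD} applies to $Z$ with $c=B+B_{tgt}$.
\end{proof}

\begin{cor}[{\cite[Theorems 4.1 and 4.2]{Zhou}}]\label{cor:gen}
Let $k\in\{0,1\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $h\in\mathcal H^k$ satisfy
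\[
\mathcal L(h)\le\hat{\mathcal L}(h)+4\Big(\sqrt{2\ln(4\delta^{-1})}\,(B_{out}+B_{tgt})+192\,a_kB_{out}\alpha^{-1}\big(1+c_kB_{out}^{-1}n^{-\frac32}\big)^{\frac12}n^3\Big)N^{-\frac12}.
\]
Here $a_0=\sqrt{\omega_2/\omega_1}$, $a_1=\sqrt2$, $c_0=CB_K^2$ and $c_1=2C(B_UB_MB_V)^2$, with $C=2^5\pi^2(c_{\omega_1}+c_{\omega_2})(B_D^4+1)^{1/2}B_{in}$.
\end{cor}
\begin{proof}
In Theorem \ref{thm:gen}, use $B\le B_{out}$ in the first term and $\sqrt{8\pi}\,B\le21B_{out}\alpha^{-1}$ in the second. The claim follows since $a_k\ge1$, $c_k\ge0$ and $n\le n^3$.
\end{proof}

The condition $\kappa n_rr\le n$ of \cite[Theorem 4.2]{Zhou} is not needed.

\begin{remark}
The classes $\mathcal H^k$ allow $\psi$ and $\psi_0$ to vary, and Theorem \ref{thm:gen} is uniform over them. In \cite[Corollary 4.2]{Zhou} these layers are removed by the vector contraction inequality, which is stated for a fixed Lipschitz map. The proof above avoids that step by absorbing them into $W$.
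\end{remark}

\section{Concluding remarks}

The proof of Theorem \ref{thm:gen} uses only that the hypotheses are linear in a $4n^2$-dimensional input and that the data and outputs are bounded. It therefore applies unchanged to multilevel butterfly factorizations and to any number of linear convolutional layers. We do not claim that the factor $n$ is optimal for $\mathcal H^0$ or $\mathcal H^1$, whose shared weights might permit a smaller one. Like the theorems of \cite{Zhou}, the result concerns the networks \eqref{eqn:phi} and \eqref{eqn:psi}, and does not cover variants with added nonlinear activations.

\end{document}
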